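\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{The Multiplicative Guarantee of the Shapley Value\\ in Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nucleon of a matching game pays every coalition at least two thirds of
its stand-alone value, and no rule can promise more in all such games. We ask
what fraction is promised by the Shapley and Banzhaf values, whose definitions
make no reference to stability. For matching games with arbitrary nonnegative
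weights, we prove that the Shapley value pays every coalition at least $7/12$
of its value. This constant is best possible, even for unit weights and a
nonempty core. On bipartite graphs the exact constant is $3/4$. The normalized
Banzhaf value guarantees at least $4/7$, and at least $2/3$ when the core is
nonempty; we do not determine its exact constant. These bounds concern players
with one vertex and one partner. In unit-weight partitioned matching games of
unbounded width, the Shapley value can pay a coalition less than
$3/8+\varepsilon$ of its value, for every $\varepsilon>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a matching game, the players are the vertices of a weighted graph, and a
coalition earns the weight of the best matching among its members. The model
describes markets in which value is created in pairs, such as two-sided trade,
roommate formation and pairwise kidney exchange \cite{survey}. An allocation
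rule divides the value of the whole market. One way to judge a rule is by its
\emph{multiplicative guarantee}: the largest $\alpha$ such that every
coalition is paid at least $\alpha$ times what it could earn alone.

The nucleon \cite{FKFH} maximizes this guarantee in every game. In matching
games the optimum is always at least $2/3$, and a triangle with unit weights
allows no more \cite{FK,Vaz}. Aziz and Cs\'aji \cite{AC} recently gave a
combinatorial algorithm for the nucleon of matching games, and they present
its guarantee as a main reason for adopting it.

Other rules have received more attention in applications. The simulations of
international kidney exchange in \cite{BBPY} compare six rules, including the
nucleolus, and the Shapley and Banzhaf values give the most balanced outcomes.
These two values reward average marginal contributions, and nothing in their
definitions protects a coalition. Indeed, the Shapley value of a matching game
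can miss a nonempty core \cite{survey}. How much of the nucleon's guarantee is
lost by using one of them? The nucleolus, although designed for stability, can
lose all of it (Example~\ref{ex:nucleolus}). We show that in matching games
the two values retain a large part of it.

\paragraph{Our contributions} All weights below are nonnegative.
\begin{enumerate}
\item \emph{The Shapley value.} In every matching game it pays each coalition
 at least $7/12$ of its value, and on bipartite graphs at least $3/4$
 (Theorem~\ref{thm:shapley}).
\item \emph{Tightness.} Neither constant can be increased, even for unit
 weights and a nonempty core (Theorem~\ref{thm:tight}).
\item \emph{Partitioned matching games.} When players may own arbitrarily
 many vertices, the Shapley value has no guarantee above $3/8$, even for unit
 weights (Theorem~\ref{thm:partitioned}). Thus the constant $7/12$ does not
 transfer to kidney exchange between countries.
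\item \emph{The Banzhaf value.} In every matching game, the normalized Banzhaf
 value guarantees at least $4/7$, and at least $2/3$ if the core is nonempty
 (Theorem~\ref{thm:banzhaf}). In the latter class its worst case is therefore
 strictly better than that of the Shapley value.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Rule & All matching games & Nonempty core & Bipartite\\
\midrule
Nucleon & $2/3$ & $1$ & $1$\\
Nucleolus & $0$ & $1$ & $1$\\
Shapley value & $7/12$ & $7/12$ & $3/4$\\
Normalized Banzhaf value & in $[4/7,\,2/3]$ & $\geq2/3$ & $\geq2/3$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees. The last two rows are proved here.}
\end{table}

Two adjacent players do badly under the Shapley value when they compete for a
single spare partner, because the second to arrive then contributes nothing.
Our main tool limits how often a random market can be in this state. We split
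the subsets of the other players into pairs that differ in one element, so
that a given player never has the same optimal partner in both members of a
pair (Lemma~\ref{lem:pairing}). The element depends on the pair and is found
by a greedy decision tree. The same lemma drives the bound for the Banzhaf
value.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model}
fixes notation. Section~\ref{sec:shapley} proves the guarantees of the Shapley
value, and Section~\ref{sec:worst} constructs the bad instances.
Section~\ref{sec:banzhaf} treats the Banzhaf value.

\section{Related work}\label{sec:related}

\paragraph{Multiplicative stability}
Faigle and Kern \cite{FK} introduce multiplicative relaxations of the core for
combinatorial games. They and Vazirani \cite{Vaz} obtain the factor $2/3$ for
matching games from linear programming duality. The nucleon \cite{FKFH,AC}
refines an optimal factor lexicographically. Kumabe and Yoshida \cite{KY}
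construct a Lipschitz continuous rule with guarantee $1/2-\varepsilon$; for
the Shapley value they study sensitivity rather than stability. All these
guarantees belong to rules that were built to have them.

\paragraph{The Shapley value of matching games}
Aziz and de Keijzer \cite{AK} show that the Shapley value is hard to compute
exactly and give a randomized approximation scheme. Bipartite matching games,
also called assignment games, have a nonempty core \cite{SS}. Hoffmann and
Sudh\"olter \cite{HS} prove that the Shapley value belongs to the core of an
assignment game that is \emph{exact}, meaning that every coalition constraint
is tight at some core allocation. Wooders and Zame \cite{WZ} prove an
asymptotic, additive form of stability for the Shapley value of certain large
games. We know of no earlier constant-factor statement for all matching games
or all assignment games, although superadditivity alone gives $1/2$
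(Remark~\ref{rem:half}).

\paragraph{Techniques}
We use Owen's integral formula \cite{Owen} and the standard exchange of
alternating paths. The bipartite bound rests on Shapley's observation that
players on opposite sides are complements \cite{Sh62}. Pairing the sets that
differ only in the last query of a decision tree is a familiar device in the
study of evasiveness \cite{For}, and our query rule resembles the greedy
algorithm for valuated matroids \cite{DW}. What we add is the parity property
of this rule in nonbipartite weighted graphs, and its consequences for
marginal contributions.

\section{Preliminaries}\label{sec:model}

\subsection{Matching games and guarantees}

Let $G=(N,E)$ be a finite simple graph with weights $w\geq0$. In the
\textbf{matching game} $(N,v)$, the value $v(S)$ of a coalition $S\subseteq N$
is the maximum weight of a matching in $G[S]$. We assume $W=v(N)>0$. In a
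\textbf{partitioned matching game} \cite{BBK}, the players own disjoint sets
of vertices, and a coalition may use the vertices of its members. Its
\textbf{width} is the largest number of vertices owned by one player. A game
is \textbf{uniform} if all edge weights equal one. All these games are
monotone and superadditive.

We write $R+i$ and $R-i$ for adding and removing a player, $\sd$ for symmetric
difference, and $x(S)=\sum_{i\in S}x_i$. An \textbf{imputation} is a vector
$x\geq0$ with $x(N)=W$.

\begin{definition}[Guarantee]
The \textbf{guarantee} of an imputation $x$ is
\[
 \rho(x)=\min\{x(S)/v(S): S\subseteq N,\ v(S)>0\}.
\]
We write $\rho^*$ for the largest guarantee of any imputation.
\end{definition}

The \textbf{core} consists of the imputations with $\rho(x)=1$. Every nucleon
allocation attains $\rho^*$, and $\rho^*\geq2/3$ in matching games
\cite{FK,Vaz}. By summing over an optimal matching of a coalition, we see that
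in a matching game
\begin{equation}\label{eq:edges}
 \rho(x)\geq\alpha\quad\Longleftrightarrow\quad
 x_i+x_j\geq\alpha\,w(ij)\ \text{ for every edge }ij .
\end{equation}

\subsection{Three allocation rules}

For $R\subseteq N-i$, let $d_i(R)=v(R+i)-v(R)$ be the marginal contribution of
$i$. A random set has \textbf{density} $t$ if it contains each eligible player
independently with probability $t$. Put $\mu_i(t)=\E[d_i(R)]$, where
$R\subseteq N-i$ has density $t$. By Owen's formula \cite{Owen}, the
\textbf{Shapley value} $\varphi$ and the \textbf{Banzhaf value} $\beta$ are
\begin{equation}\label{eq:owen}
 \varphi_i=\int_0^1\mu_i(t)\,dt,\qquad \beta_i=\mu_i(1/2).
\end{equation}
The Shapley value is an imputation, and so is the \textbf{normalized Banzhaf
value} $\bar\beta=W\beta/\beta(N)$. The \textbf{nucleolus} of a matching game
is the unique imputation that lexicographically minimizes the deficits
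$v(S)-x(S)$, listed from the largest down.

\begin{example}[A triangle and two pentagons]\label{ex:nucleolus}
Take a triangle and two $5$-cycles, disjoint and with unit weights, so that
$W=5$. By symmetry, the nucleolus pays some $\sigma\geq0$ to each triangle
vertex and $1/2-3\sigma/10$ to each other vertex. A pentagon edge then has
deficit $3\sigma/5$, and the largest deficit of a coalition is
$\max\{0,1-2\sigma\}+12\sigma/5$. This increases strictly with $\sigma$, so
$\sigma=0$. The triangle is paid nothing, and the guarantee is zero.
\end{example}

\section{The Shapley value of matching games}\label{sec:shapley}

By \eqref{eq:edges} it is enough to bound the payoff of two adjacent players.
The difficulty is that their marginal contributions depend on the entire
graph.

\begin{theorem}\label{thm:shapley}
In every matching game with nonnegative weights, $\rho(\varphi)\geq7/12$. If
the graph is bipartite, then $\rho(\varphi)\geq3/4$.
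\end{theorem}

Section~\ref{sec:identity} expresses the payoff of an edge through three
marginal quantities. Section~\ref{sec:pairing} constructs the pairing,
Section~\ref{sec:compete} derives an inequality for each pair, and
Section~\ref{sec:proof} integrates it.

\subsection{The payoff of an edge}\label{sec:identity}

Fix distinct players $i$ and $j$. For $R\subseteq N-i-j$, define
\[
 s(R)=d_i(R)+d_j(R),\qquad g(R)=v(R+i+j)-v(R).
\]
Superadditivity and monotonicity give
\begin{equation}\label{eq:trivial}
 g(R)\geq v(\{i,j\}),\qquad 0\leq s(R)\leq2g(R).
\end{equation}
Since $d_i(R+j)=g(R)-d_j(R)$, conditioning on the presence of $j$ gives
$\mu_i(t)=\E[(1-t)d_i(R)+t(g(R)-d_j(R))]$, where $R\subseteq N-i-j$ has
density $t$. Adding the same formula for $j$ yields
\begin{equation}\label{eq:identity}
 \mu_i(t)+\mu_j(t)=2t\,\E[g(R)]-(2t-1)\,\E[s(R)].
\end{equation}

\begin{remark}\label{rem:half}
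By \eqref{eq:trivial}, the right side of \eqref{eq:identity} is at least
$2\min\{t,1-t\}\,v(\{i,j\})$. Hence $\varphi_i+\varphi_j\geq v(\{i,j\})/2$ in
every nonnegative superadditive game. For $t>1/2$, this estimate is tight only
if $d_i(R)=d_j(R)=g(R)$ for every $R$. That is the state in which $i$ and $j$
compete for one spare partner.
\end{remark}

\subsection{Pairing the coalitions}\label{sec:pairing}

We first record the exchange argument in the form that we need. Let $M$ and
$M'$ be matchings in $G[S]$ and $G[S']$. A \textbf{block} is a nonempty
intersection of $S\sd S'$ with a component of the graph
$(S\cup S',\,M\sd M')$.

\begin{lemma}\label{lem:exchange}
Every block has one or two elements, which are ends of an alternating path,
possibly consisting of a single vertex. If $Q$ is a union of blocks, then
exchanging the edges of $M$ and $M'$ along the corresponding paths gives
matchings in $G[S\sd Q]$ and $G[S'\sd Q]$ of total weight $w(M)+w(M')$.
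\end{lemma}

\begin{proof}
A vertex of $S\sd S'$ is covered by at most one of the two matchings, so it is
an end of a path component. All other vertices of that path, apart from a
second element of its block, lie in $S\cap S'$. The exchange produces two
matchings, preserves the total weight, and moves the edge at each element of
$Q$, if there is one, to the other matching.
\end{proof}

Call $w$ \textbf{generic} if $G$ is complete, all weights are positive, and
distinct matchings have distinct weights. Each coalition $S$ then has a unique
optimal matching $M_S$. Missing edges can be given weight zero, so every
weighting is a limit of generic ones, and $v$ is continuous in $w$.

\begin{lemma}[Pairing]\label{lem:pairing}
Let $w$ be generic, let $i\in N$, and let $\emptyset\neq L\subseteq N-i$. The
subsets of $L$ can be partitioned into pairs $\{R,R'\}$ with $|R\sd R'|=1$
such that $i$ is not matched to the same player in $M_{R+i}$ and $M_{R'+i}$.
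\end{lemma}

\begin{proof}
\step{The decision tree.}
We identify an unknown set $R\subseteq L$ by membership queries. A state
$(P,U)$ consists of the players $P$ already found to be in $R$ and the players
$U$ not yet queried. The initial state is $(\emptyset,L)$. In state $(P,U)$,
query a player $k\in U$ that maximizes
\begin{equation}\label{eq:greedy}
 v(P+k)-w(ik),
\end{equation}
breaking ties by a fixed order. Continue until $U$ is empty. Pair two sets if
they give the same answer to every query except the last. This partitions the
subsets of $L$ into pairs that differ in one player.

\step{A parity property.}
Suppose that $ik\in M_{R+i}$, and let $(P,U)$ be the state in which $k$ is
queried for $R$. We claim that $|R\cap U|$ is odd.

Assume that it is even. Apply Lemma~\ref{lem:exchange} to optimal matchings of
$R-k$ and $P+k$. Since $R=P\cup(R\cap U)$, the symmetric difference of these
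two coalitions is $R\cap U$. Either $k$ lies in a block $\{k,k'\}$, or $\{k\}$
is a block and, by parity, there is a second block $\{k'\}$ of size one. In
both cases $Q=\{k,k'\}$ is a union of blocks, and therefore
\[
 v(R-k)+v(P+k)\leq v(R-k')+v(P+k').
\]
As $k'\in U$, the rule \eqref{eq:greedy} gives
$v(P+k')-w(ik')\leq v(P+k)-w(ik)$. Adding the two inequalities, we obtain
\[
 v(R+i)=w(ik)+v(R-k)\leq w(ik')+v(R-k').
\]
So $R+i$ also has an optimal matching that contains $ik'$. This contradicts
uniqueness and proves the claim.

\step{Different partners.}
Let $\{R,R'\}$ be a pair with last query $\ell$, and suppose that $ik$ belongs
to both $M_{R+i}$ and $M_{R'+i}$. Then $k\in R\cap R'$, so $k\neq\ell$. Thus
$k$ is queried in the same state $(P,U)$ for both sets, and $\ell\in U$. The
numbers $|R\cap U|$ and $|R'\cap U|$ differ by one, so they cannot both be
odd.
\end{proof}

\subsection{Competition within a pair}\label{sec:compete}

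For two arbitrary sets, \eqref{eq:trivial} only gives
$s(R)+s(R')\leq2g(R)+2g(R')$. For paired sets, the smaller term on the right
can be dropped.

\begin{lemma}\label{lem:compete}
Let $w$ be generic, and let $\{R,R'\}$ be a pair from Lemma~\ref{lem:pairing}
for the player $i$ and the set $L=N-i-j$. Then
\[
 s(R)+s(R')\leq2\max\{g(R),g(R')\}.
\]
\end{lemma}

\begin{proof}
Write $R\sd R'=\{\ell\}$, and name the two sets so that
\begin{equation}\label{eq:wlog}
 v(R+i)+v(R'+j)\geq v(R+j)+v(R'+i).
\end{equation}
Then $s(R)+s(R')\leq2\,(d_i(R)+d_j(R'))$. Apply Lemma~\ref{lem:exchange} to
$M_{R+i}$ and $M_{R'+j}$. The symmetric difference of the two coalitions is
$\{i,j,\ell\}$, so there are three possibilities for the block of $i$.

Suppose first that the block is $\{i,j\}$. Its path starts with an edge
$ik\in M_{R+i}$. The exchange produces matchings in $R+j$ and $R'+i$, and by
\eqref{eq:wlog} both are optimal. The second contains $ik$, which contradicts
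Lemma~\ref{lem:pairing}.

If the block is $\{i\}$, the exchange gives
$v(R+i)+v(R'+j)\leq v(R)+v(R'+i+j)$, that is, $d_i(R)+d_j(R')\leq g(R')$.
If it is $\{i,\ell\}$, the exchange gives
$v(R+i)+v(R'+j)\leq v(R')+v(R+i+j)$, that is, $d_i(R)+d_j(R')\leq g(R)$.
\end{proof}

\subsection{The guarantee}\label{sec:proof}

\begin{proposition}\label{prop:pointwise}
For every edge $ij$ of a matching game with nonnegative weights,
\[
 \mu_i(t)+\mu_j(t)\geq
 \begin{cases}
  2t\,w(ij), & 0\leq t\leq1/2,\\
  4t(1-t)\,w(ij), & 1/2\leq t\leq1.
 \end{cases}
\]
If the graph is bipartite, then $\mu_i(t)+\mu_j(t)\geq w(ij)$ for $t\geq1/2$.
\end{proposition}

\begin{proof}
Put $\omega=w(ij)$. For $t\leq1/2$, the claim follows from \eqref{eq:trivial}
and \eqref{eq:identity}. If $N=\{i,j\}$, then $\mu_i(t)+\mu_j(t)=2t\omega$ for
all $t$, which suffices. So let $|N|\geq3$ and, by continuity, $1/2<t<1$.

\step{General graphs.}
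We may assume that $w$ is generic. Let $R\subseteq N-i-j$ have density $t$,
and condition on the pair $\{R_0,R_1\}$ that contains it, where
$R_0\subset R_1$. Then $R=R_1$ with probability $t$. Write $s_h=s(R_h)$ and
$g_h=g(R_h)$. Since $g_0,g_1\geq\omega$, Lemma~\ref{lem:compete} gives
$s_0+s_1\leq2(g_0+g_1-\omega)$. Together with $s_1\leq2g_1$, this yields
\begin{align*}
 ts_1+(1-t)s_0&=(2t-1)s_1+(1-t)(s_0+s_1)\\
 &\leq2\bigl(tg_1+(1-t)g_0\bigr)-2(1-t)\omega .
\end{align*}
Averaging over the pairs, we get $\E[s(R)]\leq2\,\E[g(R)]-2(1-t)\omega$. Hence
\eqref{eq:identity} gives
\[
 \mu_i(t)+\mu_j(t)\geq2(1-t)\,\E[g(R)]+2(2t-1)(1-t)\omega
 \geq4t(1-t)\omega .
\]

\step{Bipartite graphs.}
Here we keep the original weights. Apply Lemma~\ref{lem:exchange} to optimal
matchings of $R+i$ and $R+j$. An alternating path from $i$ to $j$ would start
in the first matching and end in the second, so its length would be even. This
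is impossible, because $i$ and $j$ lie on opposite sides. Thus $\{i\}$ is a
block, and we recover Shapley's inequality $s(R)\leq g(R)$ \cite{Sh62}. Now
\eqref{eq:identity} gives $\mu_i(t)+\mu_j(t)\geq\E[g(R)]\geq\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shapley}]
By \eqref{eq:owen} and Proposition~\ref{prop:pointwise}, every edge satisfies
\[
 \varphi_i+\varphi_j\geq
 w(ij)\left(\int_0^{1/2}2t\,dt+\int_{1/2}^14t(1-t)\,dt\right)
 =\left(\frac14+\frac13\right)w(ij).
\]
In a bipartite graph, the second integral can be replaced by $1/2$. The
theorem follows from \eqref{eq:edges}.
\end{proof}

\section{Worst-case instances}\label{sec:worst}

An isolated edge attains the general bound of Proposition~\ref{prop:pointwise}
for $t\leq1/2$, and a triangle attains it for $t\geq1/2$. To match the
integral, we need one graph that imitates the edge at low densities and the
triangle at high densities.

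\begin{theorem}\label{thm:tight}
For every $\varepsilon>0$ there is a uniform matching game with a nonempty
core and $\rho(\varphi)<7/12+\varepsilon$. There is also a uniform bipartite
matching game with $\rho(\varphi)<3/4+\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:partitioned}
For every $\varepsilon>0$ there is a uniform partitioned matching game, of
width depending on $\varepsilon$, with $\rho(\varphi)<3/8+\varepsilon$.
\end{theorem}

All three constructions use a market that turns from excess supply to excess
demand at density $1/2$.

\subsection{A density switch}

Let $H$ be the graph of a uniform partitioned matching game, and let $Z$ be a
set of its vertices. We obtain $H_m$ by adding the following vertices, each
owned by a new player of its own, and edges of weight one.
\begin{itemize}
\item A set $X$ of $3m+1$ \emph{suppliers}. Each of $m$ suppliers $x$ has a
 private leaf $x'$. Each of the other $2m+1$ suppliers $x$ starts a private
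 path $x,x',x''$.
\item A set $Y$ of $2m$ \emph{buyers}. Every vertex of $Y\cup Z$ is joined to
 every supplier.
\end{itemize}
Superscripts indicate the graph in which a quantity is computed. We use the
\emph{leaf rule}: with unit weights, deleting a leaf together with its
neighbour lowers the maximum size of a matching by exactly one.

\begin{lemma}[Switch]\label{lem:switch}
If a player $p$ of $H$ owns no vertex of $Z$, then
\[
 \lim_{m\to\infty}\varphi_p^{H_m}
 =\int_0^{1/2}\mu_p^{H-Z}(t)\,dt+\int_{1/2}^1\mu_p^{H}(t)\,dt .
\]
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ with $t\neq1/2$, and sample the new players with density $t$.
Apply the leaf rule to the private leaves and paths, starting from their far
ends, and discard private vertices that become isolated. A supplier with a
leaf survives if it is present and $x'$ is absent. A supplier with a path
survives if it is present, unless $x'$ is present and $x''$ is absent. Let
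$\xi$ be the number of surviving suppliers and $\eta$ the number of present
buyers. Then
\begin{align*}
 \E[\xi-\eta]&=mt(1-t)+(2m+1)\,t\bigl(1-t(1-t)\bigr)-2mt\\
 &=mt(1-t)(1-2t)+O(1),
\end{align*}
and the variance is $O(m)$. By Chebyshev's inequality, with probability
tending to one we have $\xi\geq\eta+|Z|$ if $t<1/2$, and $\xi\leq\eta$ if
$t>1/2$.

Now let $T$ be any set of present vertices of $H$, and write $\nu$ for the
maximum size of a matching. Suppose that $\xi\geq\eta+|Z|$. All present
vertices of $Y\cup Z$ can be matched to surviving suppliers, and every edge
that avoids $Y\cup Z$ lies in $H-Z$. So the reduced graph has matching number
$\eta+|T\cap Z|+\nu(H[T\setminus Z])$. Suppose instead that $\xi\leq\eta$. All
surviving suppliers can be matched to buyers, and every edge that avoids them
lies in $H$. So the matching number is $\xi+\nu(H[T])$.

The marginal contribution of $p$ is therefore its contribution in $H-Z$ in the
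first case, and in $H$ in the second. It is always bounded by the number of
vertices that $p$ owns. The lemma follows from \eqref{eq:owen} by dominated
convergence.
\end{proof}

\subsection{The constructions}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\step{General graphs.}
Let $H$ be the triangle on $\{i,j,z\}$, and let $Z=\{z\}$. In $H-Z$ we have
$\mu_i(t)=\mu_j(t)=t$. In $H$, a player contributes exactly when one of the
other two is present and the other is absent, so
$\mu_i(t)=\mu_j(t)=2t(1-t)$. By Lemma~\ref{lem:switch},
$\varphi_i+\varphi_j\to1/4+1/3=7/12$, while $v(\{i,j\})=1$.

To see that the core is nonempty, pay one unit to each of the following
vertices: the $m$ suppliers with a leaf, the $2m+1$ middle vertices $x'$ of
the paths, the $2m$ buyers, $z$ and $i$. These $5m+3$ vertices cover all
edges. There is also a matching of size $5m+3$. It consists of the $m$ leaf
edges, the $2m+1$ edges $x'x''$, the edge $ij$, and $2m+1$ edges between the
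remaining suppliers and $Y+z$. Hence the payment is an imputation, and it lies
in the core by \eqref{eq:edges}.

\step{Bipartite graphs.}
Let $H$ be a star with centre $i$ and leaves $Z+j$, where $|Z|=k$. Then $H_m$
is bipartite, with $Y\cup Z$ on one side and $X+i$ on the other. In $H-Z$ we
again have $\mu_i(t)+\mu_j(t)=2t$. In $H$ we have $\mu_i(t)\leq1$ and
$\mu_j(t)=t(1-t)^k$. Thus
$\lim_m(\varphi_i+\varphi_j)\leq1/4+1/2+2^{-k}$, and it remains to choose $k$
large.
\end{proof}

The next construction uses ownership twice. A chain of outside players
supplies third vertices for many triangles almost surely, and one member of
the coalition owns a vertex in all of these triangles.

\begin{proof}[Proof of Theorem~\ref{thm:partitioned}]
\step{The graph.}
Fix $k$. For $\ell=1,\ldots,k$, take an edge $u_\ell u'_\ell$. Player $p_\ell$
owns $u_\ell$, and a single player $q$ owns all the vertices $u'_\ell$. The
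coalition $S=\{q,p_1,\ldots,p_k\}$ has value $k$. Add players
$o_1,\ldots,o_k$, where $o_h$ owns
\begin{itemize}
\item vertices $z_{h,1},\ldots,z_{h,k}$, with $z_{h,\ell}$ joined to $u_\ell$
 and $u'_\ell$;
\item a set $B_h$ of $k+\lceil k^{2/3}\rceil$ vertices, each joined to all of
 $z_{h,1},\ldots,z_{h,k}$;
\item one leaf attached to $z_{h',\ell}$, for every $h'>h$ and every $\ell$.
\end{itemize}
Finally, attach to each vertex of each $B_h$ a leaf owned by a new player.
Call the graph $H$, and let $Z$ consist of all vertices $z_{h,\ell}$.

\step{Low densities.}
In $H-Z$ the edges $u_\ell u'_\ell$ are isolated. Hence
$\sum_{p\in S}\mu_p^{H-Z}(t)=2tk$.

\step{High densities.}
Fix $t\in(1/2,1)$, sample the players of $H$ with density $t$, and let
$k\to\infty$. With probability tending to one some $o_h$ is present; take the
first. The leaf rule deletes all present vertices $z_{h',\ell}$ with $h'>h$,
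as well as the vertices of $B_h$ whose leaves are present. Let $F$ be the
number of remaining vertices of $B_h$, and let $A$ be the number of present
players $p_\ell$. Up to a term that does not depend on which members of $S$
are present, the value of the sampled coalition is
\[
 \min\{k,\,A+F\}\ \text{ without }q,\qquad
 k+\min\{A,F\}\ \text{ with }q.
\]
For the first formula, each $z_{h,\ell}$ can be matched to $u_\ell$ or into
$B_h$. For the second, each triple $\{u_\ell,u'_\ell,z_{h,\ell}\}$ yields one
edge. It yields a second edge only if $u_\ell$ is present and $z_{h,\ell}$ is
matched into $B_h$.

The variables $A$ and $F$ have means $tk$ and
$(1-t)(k+\lceil k^{2/3}\rceil)$, and standard deviations $O(\sqrt k)$. So
$A+F>k$ and $F<A$ with probability tending to one. In that event no $p_\ell$
has a positive marginal contribution, and $q$ contributes $F$. Since $p_\ell$
never contributes more than $1$ and $q$ never more than $k$, we conclude that
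$\frac1k\sum_{p\in S}\mu_p^H(t)\to1-t$.

\step{The limit.}
By Lemma~\ref{lem:switch} and dominated convergence,
\[
 \lim_{k\to\infty}\lim_{m\to\infty}\frac{\varphi^{H_m}(S)}{v(S)}
 =\int_0^{1/2}2t\,dt+\int_{1/2}^1(1-t)\,dt=\frac38 .\qedhere
\]
\end{proof}

\section{The Banzhaf value}\label{sec:banzhaf}

We return to ordinary matching games. At $t=1/2$, the second term of
\eqref{eq:identity} vanishes, so the Banzhaf value pays every edge its full
weight. The only loss comes from normalization, and we bound it with the
pairing.

\begin{theorem}\label{thm:banzhaf}
In every matching game with nonnegative weights and $W>0$,
\[
 \rho(\bar\beta)\geq\frac{2\rho^*}{2\rho^*+1}.
\]
In particular, $\rho(\bar\beta)\geq4/7$, and $\rho(\bar\beta)\geq2/3$ if the
core is nonempty.
\end{theorem}

Let $w$ be generic and $R\subseteq N-i$. If $ik\in M_{R+i}$, define
\[
 J_i(R)=\{\theta: d_i(R-k)<\theta<d_i(R)\}.
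\]
This interval, which may be empty, measures how much $i$ depends on its
partner. If $i$ is unmatched in $M_{R+i}$, put $J_i(R)=\emptyset$.

\begin{lemma}\label{lem:intervals}
If $\{R,R'\}$ is a pair from Lemma~\ref{lem:pairing} for the player $i$ and
the set $L=N-i$, then $J_i(R)\cap J_i(R')=\emptyset$.
\end{lemma}

\begin{proof}
We may assume that $ik\in M_{R+i}$ and $ik'\in M_{R'+i}$, and then $k\neq k'$.
Write $R\sd R'=\{\ell\}$. Add a copy $i'$ of $i$, with the same weights to the
other players. Let $M=M_{R+i}$, and let $M'$ be $M_{R'+i}$ with $i$ replaced
by $i'$. Apply Lemma~\ref{lem:exchange} to these matchings in $R+i$ and
$R'+i'$.

If $\{i,i'\}$ were a block, the exchange would give matchings in $R+i'$ and
$R'+i$ of total weight $v(R+i)+v(R'+i)$. Both would be optimal, and the second
would contain $ik$, contrary to $k\neq k'$. So the path starting at $i$ avoids
$i'$. Exchanging along it turns $M'$ into a matching $\widetilde M$ that
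contains both $ik$ and $i'k'$.

If the block of $i$ is $\{i\}$, then $\widetilde M$ lies in $R'+i+i'$, and the
other matching lies in $R$. Removing $i'k'$ from $\widetilde M$ shows that
\[
 v(R+i)+v(R'+i)\leq v(R)+w(ik')+v(R'-k'+i).
\]
Since $v(R'+i)=w(ik')+v(R'-k')$, this says that $d_i(R)\leq d_i(R'-k')$.

If the block is $\{i,\ell\}$, then $\widetilde M$ lies in $R+i+i'$, and the
other matching lies in $R'$. Removing $ik$ and renaming $i'$ as $i$ gives, in
the same way, $d_i(R')\leq d_i(R-k)$. In either case one interval lies below
the other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:banzhaf}]
By Proposition~\ref{prop:pointwise}, $\beta_i+\beta_j\geq w(ij)$ for every
edge, so \eqref{eq:edges} gives $\rho(\bar\beta)\geq W/\beta(N)$. We show that
\begin{equation}\label{eq:total}
 \beta(N)\leq W+y(N)/2
\end{equation}
for every $y\geq0$ that satisfies $y_i+y_k\geq w(ik)$ on all edges. The
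theorem then follows by taking $y=x/\rho^*$, where $x$ is an imputation with
guarantee $\rho^*$. By perturbing $w$ and slightly increasing $y$, we may
assume in proving \eqref{eq:total} that $w$ is generic.

\step{One matched edge.}
Let $T\subseteq N$ and $ik\in M_T$. Put $\omega=w(ik)$ and $R=T-i-k$. Since
$v(T)=\omega+v(R)$, we have
\[
 d_i(T-i)=\omega-d_k(R),\qquad d_k(T-k)=\omega-d_i(R).
\]
Hence the reflection $\theta\mapsto\omega-\theta$ maps $J_i(T-i)$ onto
$J_k(T-k)$. Both intervals lie in $[0,\omega]$, and their common length is at
least $d_i(T-i)+d_k(T-k)-\omega$. Moreover, every $\theta$ satisfies
$\theta\leq y_i$ or $\omega-\theta\leq y_k$. Writing $\lambda_i(T)$ for the
length of $J_i(T-i)\cap[0,y_i]$, we obtain
\[
 d_i(T-i)+d_k(T-k)\leq w(ik)+\lambda_i(T)+\lambda_k(T).
\]
A player of $T$ that is unmatched in $M_T$ has $d_i(T-i)=0$. Summing over
$M_T$ therefore gives
\begin{equation}\label{eq:sum}
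 \sum_{i\in T}d_i(T-i)\leq v(T)+\sum_{i\in T}\lambda_i(T).
\end{equation}

\step{Averaging.}
Let $T$ be a uniformly random subset of $N$. The left side of \eqref{eq:sum}
has expectation $\beta(N)/2$. Since $v(T)+v(N\setminus T)\leq W$, we have
$\E[v(T)]\leq W/2$. By Lemma~\ref{lem:intervals}, the two values of
$\lambda_i$ arising from a pair sum to at most $y_i$. So $\lambda_i(T)$ has
mean at most $y_i/2$ given that $i\in T$, an event of probability $1/2$.
Consequently $\beta(N)/2\leq W/2+y(N)/4$, which is \eqref{eq:total}.
\end{proof}

\section{Conclusions}

In matching games with nonnegative weights, the worst-case guarantee of the
Shapley value is exactly $7/12$, compared with $2/3$ for the nucleon and zero
for the nucleolus. On bipartite graphs it is exactly $3/4$. We leave two
questions open. First, does the normalized Banzhaf value guarantee $2/3$ in
every matching game? Theorem~\ref{thm:banzhaf} proves this only when the core
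is nonempty, and a positive answer would make it as good as the nucleon in the
worst case. Second, does the Shapley value have a positive guarantee that is
independent of the width in partitioned matching games?
Theorem~\ref{thm:partitioned} shows that such a constant cannot exceed $3/8$.

\end{document}
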